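# Langevin Monte Carlo Attains the Rate $\sqrt{d/\epsilon}$ in Chi-Squared and Rényi Divergence without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze unadjusted Langevin Monte Carlo (LMC) for a target $\nu_*=e^{-f}$ with log-Sobolev constant $\lambda$, assuming only that $|\nabla f(x)-\nabla f(y)|\le L|x-y|+G$. The gradient may be discontinuous, and no convexity or dissipativity is required. With a deterministic cyclic step size, LMC reaches accuracy $\epsilon$ in Rényi divergence of order $\alpha$ from a cold start in $\widetilde O\big((\lambda\ell)^{3/2}\sqrt{\alpha d/\epsilon}\big)$ steps, where $\ell=L+\alpha^2G^2$. The best Rényi rate previously known was $\widetilde O(d/\epsilon)$, and it required a Lipschitz gradient. Up to logarithms, no deterministic schedule has a better dependence on $d$ and $\epsilon$. We also determine the rate for a constant step size. If the gradient has local Hölder exponent $\theta\in[0,1]$, this rate is $\widetilde\Theta\big(\sqrt{d/\epsilon}+(d^\theta/\epsilon)^{1/(1+\theta)}\big)$.

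## 1 Introduction

Let $\nu_*=e^{-f}$ be a probability density on $\mathbb R^d$. The LMC algorithm is the recursion
$$x_{k+1}=x_k-\eta_k\nabla f(x_k)+\sqrt{2\eta_k}\,W_k,\tag{1}$$
where the $W_k$ are independent standard Gaussian vectors. It discretizes the diffusion $dz_t=-\nabla f(z_t)\,dt+\sqrt2\,dB_t$. We measure its error by
$$R_\alpha(\rho|\nu)=\frac1{\alpha-1}\log\int\Big(\frac\rho\nu\Big)^\alpha d\nu,\qquad \chi^2(\rho|\nu)=e^{R_2(\rho|\nu)}-1.$$
The diffusion converges exponentially fast in these divergences under the log-Sobolev inequality
$$\operatorname{Ent}_{\nu_*}(u^2)\le2\lambda\int|\nabla u|^2\,d\nu_*.\tag{LSI}$$

Erdogdu, Hosseinzadeh and Zhang [EHZ20] treated potentials with an $L$-Lipschitz gradient that are strongly dissipative, meaning $\langle x-y,\nabla f(x)-\nabla f(y)\rangle\ge m|x-y|^2-b$. Their main theorem gives $R_\alpha\le\epsilon$ at one prescribed iteration, of order $\widetilde O(\alpha^4\lambda^2L^4m^{-2}(b+d)/\epsilon)$. They asked about weakly smooth potentials, about later iterates, and about the rate $\sqrt{d/\epsilon}$ under second-order smoothness.

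Chewi et al. [CEL+25] obtained $\widetilde O(\alpha\lambda^2L^2d/\epsilon)$ for all later iterates, without dissipativity. They also treated $\theta$-Hölder gradients, at a cost of order $\epsilon^{-1/\theta}$ that diverges as $\theta\to0$.

We show that the rate $\sqrt{d/\epsilon}$ does not even require a continuous gradient. Our contributions are as follows.

- Suppose that (LSI) holds and $|\nabla f(x)-\nabla f(y)|\le L|x-y|+G$. With a step size that is repeatedly halved and reset, LMC needs $\widetilde O\big((\lambda\ell)^{3/2}\sqrt{\alpha d/\epsilon}\big)$ steps, where $\ell=L+\alpha^2G^2$.
- For a constant step size, we bound the error uniformly in time for every concave modulus of continuity of $\nabla f$. In the setting of [EHZ20] this gives $\widetilde O\big((\lambda L)^{3/2}\sqrt{\alpha d/\epsilon}\big)$. For the modulus $r+r^\theta$ it gives $\widetilde O\big(\sqrt{d/\epsilon}+(d^\theta/\epsilon)^{1/(1+\theta)}\big)$.
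- We prove lower bounds that match both rates in $d$ and $\epsilon$, up to logarithms.
- Under a Poincaré inequality, we improve the rate $\widetilde O(d^{2+1/\theta}\epsilon^{-1/\theta})$ of [CEL+25] to $\widetilde O(d^2\epsilon^{-1/2})$, using the halving schedule. The new rate also covers $\theta=0$.

Section 2 states the assumption and two key lemmas, and Section 3 the main results. Section 4 gives examples, and Section 5 open questions. The proofs are in the appendices.

**Related work.** Rényi bounds for LMC originate in [VW19, GT20]. Pedrotti and Whalley [PW26] recently proved a Wasserstein bias of order $\eta\sqrt d$ for smooth strongly convex potentials. They observed that the local errors add up like martingale increments, and our Lemma 7 is a non-stationary version of that observation.

Non-smooth convex potentials are studied in [CDJB19, Leh21]. Wasserstein bounds for Langevin schemes with non-smooth, non-convex potentials appear in [Nak23, JLMS25, LMS26]. The last of these obtains order $\eta^{1/4}$ under semi-convexity, and [Nak23] already uses moduli that do not vanish at zero. For smooth potentials, other algorithms need far fewer gradients than LMC [GYH+26]. Our optimality statements concern the recursion (1).

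In fixed dimension, the Euler scheme has order essentially $1/2$ for bounded drifts [DG20, BJ20] and weak order essentially $(1+\theta)/2$ for Hölder drifts [Hol22]; see also [JM26]. From this literature we take the use of quadrature estimates and of Duhamel's formula. We also borrow shifted processes [Wan14, AC24], a dyadic martingale decomposition [PU05], and the use of change of measure and hypercontractivity in [CEL+25]. Cyclic step sizes were proposed in [ZLZ+20] to explore multimodal targets. The main new points here are the $\sqrt d$ dependence for irregular drifts and a cancellation for gradient drifts (Lemma 11).

**Notation.** We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letters $c,C$ denote positive absolute constants. The symbol $\widetilde O$ hides powers of logarithms of the parameters and of the initial divergence. The heat semigroup is $H_t=e^{t\Delta}$. We use monotonicity of $R_q$ in $q$, data processing, and the weak triangle inequality
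$$R_q(\rho|\nu)\le\tfrac32R_{2q}(\rho|\pi)+R_{2q}(\pi|\nu),\qquad q\ge2.\tag{2}$$

## 2 Block Analysis: Motivation and Assumption

The usual analysis charges each step for the squared change of the gradient during that step. If $\nabla f$ is discontinuous, this change need not be small. Its time integral is much smaller, because the noise averages it. We therefore compare LMC with the diffusion only at the ends of blocks of many steps.

**Motivating example.** Let $f(x)=\frac12|x|^2-\beta\sum_i\cos(kx_i)$ with $\beta k\sqrt d=1$. The gradient of the perturbation is bounded by $1$ for every $k$. A last step of size $\eta$ damps the frequency $k$ by the factor $e^{-k^2\eta}$, and missing that frequency costs about $d\beta^2=k^{-2}$ in KL divergence. So the last step cannot be much larger than $\epsilon$. This restriction applies only to the end of the run, which suggests decreasing the step size.

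**Assumption 1.** The potential $f$ is locally Lipschitz, and $\nabla f$ is a Borel version of its almost everywhere gradient. For a concave nondecreasing $\omega:[0,\infty)\to[0,\infty)$,
$$|\nabla f(x)-\nabla f(y)|\le\omega(|x-y|)\qquad\text{for all }x,y.$$

We allow $\omega(0)>0$. Fix $\alpha\ge2$ and $\ell>0$ such that
$$\omega(r)\le\ell r+\sqrt\ell/\alpha\qquad\text{for all }r\ge0.\tag{3}$$
Such an $\ell$ always exists. If $\omega(r)=Lr+Gr^\theta$ with $\theta\in[0,1]$, the weighted AM–GM inequality allows
$$\ell=L+(\alpha^{1-\theta}G)^{2/(1+\theta)}.\tag{4}$$

We consider two schedules with base step $\eta$.

- **Constant:** $\eta_k=\eta$. A *block* is a run of steps whose sizes sum to a value in $[1/(4\ell),1/\ell]$. Multiples of $\eta$ are *admissible* times.
- **Halving:** $\eta=1/(2n\ell)$ for an integer $n$, and $I=\lceil2\log_2(2n)\rceil$. A *block* consists of $n$ steps of size $2^{-i}\eta$ for each $i=0,\dots,I-1$, followed by $2n$ steps of size $2^{-I}\eta$. It has duration $1/\ell$ and $(I+2)n$ steps. The block is repeated, and multiples of $1/\ell$ are *admissible*.

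Let $\rho_T$ and $\pi_T$ be the laws of LMC and of the diffusion at elapsed time $T$, both started from $\rho_0$. With $\Lambda=\log(e+1/(\ell\eta))$ and a large absolute constant $C_0$, define
$$\delta=C_0\Lambda^{C_0}\times\begin{cases}\ell^2\eta^2d&\text{(halving)},\\ \ell^2\eta^2d+\eta\,\omega(\sqrt{\eta d})^2&\text{(constant)}.\end{cases}$$

The next two lemmas hold under Assumption 1 for *regular* $f$, meaning that $f$ is smooth and its derivatives of order at least two are bounded. These bounds enter no estimate, and we remove regularity by approximation.

**Lemma 1 (one block).** *Suppose that $\alpha^2\delta\le1$ and that $\rho_0$ is the point mass at $x$. At the end $T$ of a block,*
$$R_{4\alpha}(\rho_T|\pi_T)\le\alpha\delta\Big(1+\frac{|\nabla f(x)|^2}{\ell d}\Big).$$

**Lemma 2 (many blocks).** *If $T\ge1/\ell$ is admissible and $\alpha^2\ell T\delta\le c$, then*
$$R_{2\alpha}(\rho_T|\pi_T)\le C\alpha\ell T\delta\Big(1+\frac{R_2(\rho_0|\nu_*)}d\Big).$$

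Neither lemma uses a functional inequality.

## 3 Main Results

**Theorem 3.** *Let Assumption 1 hold, and let $\nu_*$ satisfy (LSI) with a constant $\lambda\ge1/\ell$. Use either schedule, with $\alpha^2\lambda\ell\delta\log\alpha\le c$. Then for every admissible $T\ge5\lambda\log\alpha$,*
$$R_\alpha(\rho_T|\nu_*)\le\exp\Big(-\frac{cT}{\lambda\log\alpha}\Big)R_2(\rho_0|\nu_*)+C\alpha\lambda\ell\delta\log\alpha.$$

No warm start is needed. By (3), $f(x)\le f(0)+|\nabla f(0)|^2/(2\ell)+\frac12+\frac32\ell|x|^2$. Hence $\rho_0=\mathcal N(0,\sigma^2\mathrm I)$ with $\sigma^2\le1/(3\ell)$ satisfies
$$R_\infty(\rho_0|\nu_*)\le f(0)+\frac{|\nabla f(0)|^2}{2\ell}+\frac12+\frac d2\log\frac1{2\pi\sigma^2},$$
and only the logarithm of this quantity enters the rates.

**Corollary 4.** *Under the same assumptions on the target, let $\epsilon\le1/\alpha$. For a suitable $\eta$, we have $R_\alpha(\rho_T|\nu_*)\le\epsilon$ after $N$ steps, and at all later admissible times, where*
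$$N=\widetilde O\Big((\lambda\ell)^{3/2}\sqrt{\alpha d/\epsilon}\Big)$$
*for the halving schedule. For the constant schedule with $\omega(r)=Lr+Gr^\theta$ and $\ell$ as in (4), the same holds with*
$$N=\widetilde O\Big((\lambda\ell)^{3/2}\sqrt{\alpha d/\epsilon}+\lambda\big(\alpha\lambda\ell G^2d^\theta/\epsilon\big)^{1/(1+\theta)}\Big).$$

Taking $\alpha=2$ gives the same rates for $\chi^2$, for KL, and for all Rényi orders below $2$. By the Pinsker and Talagrand inequalities, the halving schedule reaches accuracy $\epsilon$ in total variation and in $\mathcal W_2/\sqrt\lambda$ after $\widetilde O((\lambda\ell)^{3/2}\sqrt d/\epsilon)$ steps.

| Result | Modulus of $\nabla f$ | Schedule | Steps, up to logarithms |
|---|---|---|---|
| [EHZ20], strongly dissipative | $Lr$ | constant | $\alpha^4\lambda^2L^4m^{-2}(b+d)/\epsilon$ |
| [CEL+25] | $Lr$ | constant | $\alpha(\lambda L)^2d/\epsilon$ |
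| Corollary 4 | $Lr$ | constant | $(\lambda L)^{3/2}\sqrt{\alpha d/\epsilon}$ |
| Corollary 4 | $Lr+G$ | constant | $(\lambda\ell)^{3/2}\sqrt{\alpha d/\epsilon}+\alpha\lambda^2\ell G^2/\epsilon$ |
| Corollary 4 | $Lr+G$ | halving | $(\lambda\ell)^{3/2}\sqrt{\alpha d/\epsilon}$ |

Both rates are sharp in $d$ and $\epsilon$, even among strongly dissipative potentials. Let $\mathcal F_\theta$ be the class of smooth potentials with modulus $r+r^\theta$ and $|\nabla f(0)|^2\le d$ that satisfy (LSI) with $\lambda=2$ and are strongly dissipative with $m=b=\frac12$.

**Theorem 5.** *Let $\theta\in[0,1]$ and $\epsilon\le c$. Fix $\sigma\ge0$ and $N$ deterministic step sizes. Suppose that LMC started from $\mathcal N(0,\sigma^2\mathrm I)$ ends with KL error at most $\epsilon$ for every $f\in\mathcal F_\theta$. Then $N\ge c\sqrt{d/\epsilon}$. If the step size is constant, then also $N\ge c(d^\theta/\epsilon)^{1/(1+\theta)}$.*

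### 3.1 Extending the rate to the Poincaré inequality

**Corollary 6.** *Let Assumption 1 hold, and suppose that $\operatorname{Var}_{\nu_*}u\le\lambda\int|\nabla u|^2d\nu_*$ for all smooth $u$, with $\lambda\ge1/\ell$. Let $\epsilon\le1/\alpha$, $R=R_{2\alpha}(\rho_0|\nu_*)$ and $T_*=2\alpha\lambda(R+\log(2/\epsilon))$. The halving schedule reaches $R_\alpha\le\epsilon$ in*
$$\widetilde O\Big((\ell T_*)^{3/2}\sqrt{\alpha(d+R)/\epsilon}\Big)$$
*steps.*

For $R=\widetilde O(d)$ and fixed $\alpha,\ell$, this is $\widetilde O(\lambda^{3/2}d^2\epsilon^{-1/2})$. For $\theta$-Hölder gradients, [CEL+25, Theorem 7] gives $\widetilde O(\lambda^{1+1/\theta}d^{2+1/\theta}\epsilon^{-1/\theta})$.

## 4 Examples

**Smooth strongly dissipative potentials.** These satisfy (LSI) by [EHZ20, Appendix C], and we may take $\ell=L$. Every potential covered by that paper therefore has the rate $\widetilde O(\sqrt{d/\epsilon})$ for fixed $\lambda L$, with the same algorithm and initialization.

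**Lipschitz perturbations.** Let $f=f_0+f_1$, where $m\mathrm I\preceq\nabla^2f_0\preceq L\mathrm I$ and $f_1$ is any $G$-Lipschitz function. Assumption 1 holds with $\omega(r)=Lr+2G$. By [BP24, Theorem 1.4], (LSI) holds with a constant depending only on $m$ and $G$. For fixed $L,m,G$, the halving schedule thus needs $\widetilde O(\sqrt{d/\epsilon})$ steps. One instance is the posterior of the hidden weights of a one-hidden-layer ReLU network with fixed output weights, a Lipschitz loss and a Gaussian prior. Such a potential need not be semi-convex.

## 5 Conclusion

Under (LSI), bounded jumps of the gradient do not change the optimal dependence of LMC on $d$ and $\epsilon$, provided the step size may vary. Some questions remain.

- We do not claim that the powers of $\lambda\ell$ and $\alpha$ are optimal, and we have not tracked the logarithms.
- We measure $G$ in Euclidean norm, so $G^2$ is of order $d$ for an $\ell_1$ penalty. A directional condition might give better bounds there.
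- The resets let us chain the blocks. We do not know whether a monotone schedule satisfies the same bound.

## A Proofs of the Main Results

**Reduction to regular potentials.** Convolve $f$ with a smooth symmetric probability density supported in the ball of radius $1/j$. The result $f_j$ is regular, its gradient has modulus $\omega$, and $\sup|f_j-f|\le\omega(2/j)/j\to0$. By bounded perturbation, the log-Sobolev and Poincaré constants and the initial divergences converge.

We may assume that $\rho_0$ has a density, and then every iterate has one. Since $\nabla f_j\to\nabla f$ almost everywhere, induction shows that the law of each iterate converges in total variation. Rényi divergence is jointly lower semicontinuous. It therefore suffices to prove the upper bounds for regular $f$.

**Setting.** Rescale space by $\sqrt\ell$ and time by $\ell$. Then $\ell=1$ and the base step is $h=\ell\eta$. Lemma 14, with the modulus $r+1/\alpha$ at scale $1/\alpha$, gives
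$$v:=-\nabla f=v_0+v_1,\qquad\|\nabla v_0\|_{\rm op}\le2,\qquad|v_1|\le6/\alpha.$$

Let $\underline t$ be the last grid time not after $t$. Starting from $x$, define
$$dX_t=v(X_{\underline t})\,dt+\sqrt2\,dB_t,\qquad dY_t=v(Y_t)\,dt+\sqrt2\,dB_t,$$
and define $X^0,Y^0$ in the same way with $v_0$. The semigroups of $Y$ and $Y^0$ are $P_t$ and $P^0_t$, with generators $\mathcal L$ and $\mathcal L_0$. Let $\mu_t$ be the law of $Y^0_t$, and write $\|F\|_{p,t}=\|F\|_{L^p(\mu_t)}$. Put
$$D=D(x)=\sqrt d+|v_0(x)|,\qquad D_p=D+\sqrt{pd},\qquad a=hD+\sqrt h\,\omega(\sqrt hD).$$
For each of the four processes $Z$, Grönwall's inequality gives
$$\|v_0(Z_t)\|_p\le CD_p,\qquad\|Z_t-Z_{\underline t}\|_p\le C\sqrt h\,D_p\qquad(t\le2,\ p\ge2).\tag{5}$$

We write $A\lesssim A'$ for $A\le C\Lambda^CA'$. If $C_0$ is large, the hypothesis $\alpha^2\delta\le1$ makes $\alpha\Lambda^2h\sqrt d$ smaller than any prescribed absolute constant. We assume this throughout. Apart from estimates stated for all $p$ and Rényi orders proportional to $\alpha$, only finitely many absolute exponents are used, and constants may depend on them.

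**Proof of Lemma 1.** If $\alpha\Lambda^2hD\ge1$, Lemma 8 gives $R_{4\alpha}(\rho_T|\pi_T)\lesssim\alpha h^2D^2$.

Otherwise, let $A=a$ for the constant schedule and $A=hD$ for the halving schedule. Lemmas 10 and 13 give $\|(\rho_T-\pi_T)/\mu_T\|_{8,T}\lesssim A$. Let $U=\rho_T/\pi_T$. By Cauchy–Schwarz and Lemma 16,
$$\int(U-1)^4\,d\pi_T\le\|(\rho_T-\pi_T)/\mu_T\|_{8,T}^4\,e^{3R_7(\mu_T|\pi_T)}\lesssim A^4.$$
For $q=4\alpha$, Lemma 8 gives $\int U^{2q}d\pi_T\le C$. Taylor's formula gives
$$U^q\le1+q(U-1)+q^2(U-1)^2(1+U^q).$$
Integrating and applying Cauchy–Schwarz yields $R_q(\rho_T|\pi_T)\lesssim\alpha A^2$.

Finally, $D^2\le C(d+|\nabla f(x)|^2)$, and concavity gives $\omega(\sqrt hD)\le\omega(\sqrt{hd})D/\sqrt d$. The claim follows in both cases. ∎

**Proof of Lemma 2.** By (3), $f(y+z)\le f(y)+z\cdot\nabla f(y)+|z|^2+\frac12$. Since $\int e^{-f(y+z)}dy=1$, this gives $\int e^{-z\cdot\nabla f}d\nu_*\le e^{|z|^2+1/2}$. Averaging over $z\sim\mathcal N(0,\mathrm I/4)$ yields $\int e^{|\nabla f|^2/8}d\nu_*\le e^d$. By Cauchy–Schwarz and data processing,
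$$\log\int e^{|\nabla f|^2/16}\,d\pi_t\le\tfrac12\big(d+R_2(\rho_0|\nu_*)\big)\qquad(t\ge0).\tag{6}$$

Split $[0,T]$ into $J\le4T$ blocks, and let $z_0,\dots,z_J$ be the diffusion at their endpoints. Let $w_j$ be the ratio of the LMC and diffusion transition densities over block $j$, evaluated at $(z_{j-1},z_j)$. Put $\gamma_j=4\alpha^2\delta(1+|\nabla f(z_{j-1})|^2/d)$.

Lemma 1 and successive conditioning give $\mathbb E\prod_jw_j^{4\alpha}e^{-\gamma_j}\le1$. By Cauchy–Schwarz and Jensen's inequality,
$$\Big(\mathbb E\prod_jw_j^{2\alpha}\Big)^2\le\mathbb Ee^{\sum_j\gamma_j}\le\max_j\mathbb Ee^{J\gamma_j}\le\exp\Big(C\alpha^2J\delta\big(1+R_2(\rho_0|\nu_*)/d\big)\Big).$$
The last step uses (6) and $64\alpha^2J\delta\le1$. Data processing completes the proof. ∎

**Proof of Theorem 3.** Under (LSI), $R_2(\pi_t|\nu_*)\le e^{-t/\lambda}R_2(\rho_0|\nu_*)$ [VW19]. Also, $P_t$ is a contraction from $L^2(\nu_*)$ to $L^{1+e^{2t/\lambda}}(\nu_*)$ [Gro75]. Together these give
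$$R_{2\alpha}(\pi_t|\nu_*)\le\tfrac14R_2(\rho_0|\nu_*)\qquad\text{for }t\ge3\lambda\log\alpha.$$

Let $T_1<5\lambda\log\alpha$ be the first admissible time that is at least $3\lambda\log\alpha$. For admissible $t\in[T_1,2T_1]$ and any $\rho_0$, inequality (2), Lemma 2 and the smallness hypothesis give
$$R_\alpha(\rho_t|\nu_*)\le\tfrac12R_2(\rho_0|\nu_*)+C\alpha\lambda\delta\log\alpha.$$
Split $[0,T]$ into $\lfloor T/T_1\rfloor$ such intervals and iterate, using $R_2\le R_\alpha$. ∎

**Proof of Corollaries 4 and 6.** We return to the original units. For Corollary 4, choose $\eta$ so that $\delta$ is a small multiple of $\epsilon/(\alpha\lambda\ell\log\alpha)$, and take $T=\widetilde O(\lambda)$. The number of steps is $\widetilde O(T/\eta)$.

Under a Poincaré inequality, $\partial_tR_q(\pi_t|\nu_*)\le-\frac2{q\lambda}\min\{1,R_q(\pi_t|\nu_*)\}$ for $q\ge2$ ([VW19]; see [CEL+25, Theorem 1]). Hence $R_{2\alpha}(\pi_T|\nu_*)\le\epsilon/2$ at the first admissible $T\ge T_*$. Apply (2) and Lemma 2, with $\delta$ a small multiple of $\epsilon/(\alpha\ell T_*(1+R/d))$. ∎

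**Proof of Theorem 5.** First take $\nu_*=\mathcal N(z,\mathrm I)$ with $|z|^2=d$. Put $A=\prod_k(1-\eta_k)$ and $c_k=\eta_k\prod_{j>k}(1-\eta_j)$, so that $\sum_kc_k=1-A$. The output has law $\mathcal N((1-A)z,s^2\mathrm I)$, where
$$s^2-1=A^2(\sigma^2-1)+\sum_kc_k^2\ge\frac{(1-A)^2}N-A^2.$$
Its KL error is $\frac d2(A^2+s^2-1-\log s^2)$. Thus $A^2\le2\epsilon/d$ and $s^2-1\le C\sqrt{\epsilon/d}$, which gives $N\ge c\sqrt{d/\epsilon}$.

For a constant step, the bound $s^2-1\ge\eta^2-A^2$ forces $\eta\le\frac12$. The bound on $A$ then gives $N\eta\ge c\log(d/\epsilon)$.

Let $\beta=32\sqrt{\epsilon/d}\le\frac15$, and define $k$ by $2\beta k^{1+\theta}d^{(1-\theta)/2}=1$. Then $k^2\asymp(d^\theta/\epsilon)^{1/(1+\theta)}$. If $k<\sqrt d$, then $k^2\le C\sqrt{d/\epsilon}$ and we are done. Otherwise take
$$f(x)=\tfrac12|x|^2-\beta\sum_i\cos(kx_i)+\text{const}.$$
The gradient of the perturbation has modulus $\min\{\beta k^2r,2\beta k\sqrt d\}\le\min\{r^\theta,1\}$. Bounded perturbation and tensorization give (LSI) with constant $e^{2\beta}\le2$. Hence $f\in\mathcal F_\theta$.

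Under $\nu_*$, the mean of $\cos(kx_i)$ is positive when $\beta=0$. Its derivative in $\beta$ is a variance, which is at least $\frac12e^{-2\beta}(1-e^{-k^2})^2\ge\frac18$. So the mean is at least $\beta/8$. Under the output law it is at most $e^{-k^2\eta}$, because of the last Gaussian increment.

If $e^{-k^2\eta}\le\beta/16$, Pinsker's inequality and superadditivity of KL for product targets give an error of at least $d\beta^2/512=2\epsilon$. Therefore $k^2\eta\le\log(16/\beta)\le C\log(d/\epsilon)$, and $N\ge ck^2$. ∎

## B Main Technical Lemmas

For a vector field $g$ and a process $Z$, define
$$I^g_{s,t}(Z)=\int_s^t\big(g(Z_{\underline r})-g(Z_r)\big)\,dr,\qquad\psi(u)=\min\{\sqrt u,\ u/\sqrt h\}.$$
All times lie in $[0,1]$. Unless stated otherwise, the step is constant and $t_k=kh$.

### B.1 An a priori comparison

**Lemma 7.** *If $g$ is smooth and $A$-Lipschitz, then for all $p\ge2$,*
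$$\|I^g_{s,t}(X^0)\|_p\le CA\Lambda hD_p\,\psi(t-s).$$

**Proof.** By (5), the integrand has $L^p$ norm at most $CA\sqrt hD_p$. This handles the case $t-s\le h$ and the incomplete cells, so let $s,t$ be grid times. Put $\hat X_r=X^0_{\underline r}+\sqrt2(B_r-B_{\underline r})$, and split $g(X^0_r)-g(X^0_{\underline r})$ as
$$\big[g(X^0_r)-g(\hat X_r)\big]+\sqrt2\int_{\underline r}^r\nabla H_{r-u}g(\hat X_u)\,dB_u+(H_{r-\underline r}g-g)(X^0_{\underline r}).$$

The first term contributes at most $CAhD_p(t-s)$. By Fubini's theorem, the second contributes a stochastic integral whose integrand has norm at most $CAh\sqrt d$. Its $L^p$ norm is at most $CAh\sqrt{pd(t-s)}$.

Over the cell starting at $t_k$, the third term integrates to $\zeta_k=\operatorname{div}F(X^0_{t_k})$, where $F=\int_0^h\int_0^r\nabla H_ug\,du\,dr$. We have $|\zeta_k|\le CAh^{3/2}\sqrt d$ and $\|F\|_{\rm op}\le Ah^2$. For $j<k$, Lemma 17(b) gives
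$$|\mathbb E[\zeta_k|\mathcal F_{t_j}]|\le CAh^{3/2}\sqrt{d/(k-j)}.$$
Lemma 15 completes the proof. ∎

**Lemma 8.** *Use either schedule, and let $2\le q\le C\alpha$. Then*
$$R_q\big(\operatorname{Law}(X^0_s,X^0_t)\,\big|\,\operatorname{Law}(Y^0_s,Y^0_t)\big)\le Cq\Lambda^4h^2D^2.$$
*After adding $Cq/\alpha^2$ to the right side, we may replace $X^0$ by $X$, or $Y^0$ by $Y$, or both.*

**Proof.** First consider an interval $[s,t]$ on which the step is $h$. Set
$$U_r=\int_s^r\frac{v_0(X^0_{\underline u})-v_0(X^0_u)}{t-u}\,du,\qquad\tilde X_r=X^0_r-(t-r)U_r.$$
Then $\tilde X=X^0$ at both endpoints. The drift of $\tilde X$ is $v_0(X^0_r)+U_r$, which differs from $v_0(\tilde X_r)$ by at most $3|U_r|$. Moreover,
$$U_r=\frac{I^{v_0}_{s,r}(X^0)}{t-s}+\int_s^r\frac{I^{v_0}_{u,r}(X^0)}{(t-u)^2}\,du.$$
Since $\psi(u)\le\min\{u^{1/2},u^{3/4}h^{-1/4}\}$, Lemma 7 gives
$$\|U_r\|_p\le C\Lambda hD_p\min\{(t-r)^{-1/2},(h(t-r))^{-1/4}\}.$$
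By Minkowski's inequality, $\|(\int_s^t|U_r|^2dr)^{1/2}\|_p\le C\Lambda^2hD_p$.

In general, cut $[0,t]$ at $s$ and wherever the step changes, and concatenate these constructions. The proof of Lemma 7 applies on each piece, by (5). The distinct step sizes sum to at most $2h$, and their logarithms are $O(\Lambda)$, so the last bound persists. Lemma 16 proves the first claim.

Lemma 16 also bounds the divergences between the path laws of $X$ and $X^0$ by $Cq/\alpha^2$, in both directions. The same holds for $Y$ and $Y^0$. Now use (2). ∎

**For the rest of Appendix B we assume $\Lambda^2hD\le1$.** For fixed $1\le p<p'$, Lemma 8 and Hölder's inequality then give
$$\|F(X_s,X_t)\|_p+\|F(X^0_s,X^0_t)\|_p\le C\|F(Y^0_s,Y^0_t)\|_{p'}.\tag{7}$$

### B.2 Constant steps

**Lemma 9.** *For fixed $p\ge2$ and $s>0$,*
$$\|I^{v_0}_{s,t}(X)\|_p\lesssim hD\,\psi(t-s),\qquad\|I^v_{s,t}(X)\|_p\lesssim a\,\psi(t-s)/\sqrt s.$$

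**Proof.** By Lemma 16 and Cauchy–Schwarz, it suffices to treat $X^0$, with $p$ doubled. The first bound is then Lemma 7.

Let $|g|\le A$. Take $s\le t_j<t_k\le r\le t_{k+1}$, and put $u=t_k-t_j$. Apply Lemma 8 from the starting point $y=X^0_{t_j}$, together with Pinsker's inequality. This shows that $\mathbb E[g(X^0_r)-g(X^0_{t_k})|\mathcal F_{t_j}]$ is within $CA\Lambda^2hD(y)$ of $\int_u^{r-t_j}\mathcal L_0P^0_{u'}g(y)\,du'$.

By Lemma 17(c), (5) and (7), the $L^p$ norm of this conditional expectation is
$$\lesssim Au^{-1/2}\big(\sqrt h+hD/\sqrt s\big).$$
Apply Lemma 15 to the integrals over the cells. Use the trivial bound $2A$ on the integrand for the two shortest lags and for incomplete cells. We obtain
$$\|I^g_{s,t}(X^0)\|_p\lesssim A\big(\sqrt h+hD/\sqrt s\big)\psi(t-s).$$

Now split $v$ by Lemma 14 at scale $\min\{1,\sqrt hD\}$. Apply Lemma 7 to the Lipschitz part and the last display to the bounded part, using $\omega(1)\le2$. ∎

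**Lemma 10.** *Fix $p\in(1,2]$, with conjugate exponent $q$. Let $\varphi$ be smooth with bounded derivatives and $\|\varphi\|_{p,T}\le1$, and put $U_t=\nabla P^0_{T-t}\varphi$. For $(g,A)=(v_0,hD)$ and for $(g,A)=(v,a)$,*
$$\mathbb E\Big|\int_0^T\big(g(X_{\underline t})-g(X_t)\big)\cdot U_t(X_t)\,dt\Big|\lesssim\frac A{\sqrt T}.\tag{8}$$
*Moreover, $\mathcal E(T):=\|(\rho_T-\pi_T)/\mu_T\|_{q,T}\lesssim a/\sqrt T$.*

**Proof.** Lemma 17(a) gives $\|U_t\|_{p,t}\le C(T-t)^{-1/2}$. Differentiating the backward equation shows that $U_t(Y^0_t)+\int_0^t(\nabla v_0^\top U_r)(Y^0_r)\,dr$ is a martingale.

For $p\le2$, the Minkowski and Burkholder inequalities give $\sum\|d_i\|_p^2\le C\|\sum d_i\|_p^2$ for martingale differences $d_i$ in a Hilbert space. Fix $p_1\in(1,p)$, and put $Z_r=U_r(X_r)$. By (7), any non-overlapping intervals $[r_i,r_i']\subset[0,t]$ satisfy
$$\sup_{r\le t}\|Z_r\|_{p_1}^2+\sum_i\|Z_{r_i'}-Z_{r_i}\|_{p_1}^2\le\frac C{T-t}.\tag{9}$$

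Divide $(0,T)$ into the intervals $[2^{-k-1}T,2^{-k}T]$, $k\ge1$, and their mirror images. Each such interval $[s,t]$ satisfies $(t-s)/(s(T-t))\le2/T$. On it, let $\Sigma_j=\sum_iI^g_{r_i,r_{i+1}}(X)\cdot Z_{r_i}$ be the sum over the uniform partition into $2^j$ pieces. These sums converge almost surely to the integral over $[s,t]$. With midpoints $r_i'$,
$$\Sigma_{j+1}-\Sigma_j=\sum_iI^g_{r_i',r_{i+1}}(X)\cdot(Z_{r_i'}-Z_{r_i}).$$
Hölder's inequality, Cauchy–Schwarz, Lemma 9 and (9) give
$$\mathbb E|\Sigma_{j+1}-\Sigma_j|\lesssim AT^{-1/2}\min\{1,(2^{-j-k}/h)^{1/2}\}.$$
The bound for $j=0$ also holds for $\mathbb E|\Sigma_0|$. The minima sum over $j$ and $k$ to $O(\Lambda^2)$, which proves (8).

Next, apply Itô's formula to $P^0_{T-t}\varphi$ along $X$ and along $Y$, and subtract:
$$(\rho_T-\pi_T)[\varphi]=\mathbb E\int_0^T\big(v(X_{\underline t})-v(X_t)\big)\cdot Z_t\,dt+\int_0^T(\rho_t-\pi_t)[v_1\cdot U_t]\,dt.$$
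By duality,
$$\mathcal E(T)\le C\Lambda^CaT^{-1/2}+C\int_0^T\mathcal E(t)(T-t)^{-1/2}\,dt.$$
The function $\mathcal E$ is bounded by Lemmas 8 and 16. Iterate the inequality once and apply Grönwall's lemma. ∎

### B.3 Halving steps

Write $F=O_t(A)$ if $\|F\|_{p,t}\lesssim A$ for some absolute $p>1$. Each use of Hölder's inequality may lower $p$.

For $t\ge h$, let $\hat\pi_t=\pi_{t-h^2}P^0_{h^2}$. Itô's formula gives
$$\hat\pi_t[F]=\mu_t[F]+\int_0^{t-h^2}\pi_s[v_1\cdot\nabla P^0_{t-s}F]\,ds,$$
and $\pi_t[F]$ is the same expression with upper limit $t$. Lemma 17(a,b) gives $|\nabla P^0_u\operatorname{div}F|\le C\sqrt d\,u^{-1}(P^0_u|F|^p)^{1/p}$. By duality, for each fixed $q$,
$$\Big\|\frac{\hat\pi_t-\pi_t}{\mu_t}\Big\|_{q,t}\lesssim h,\qquad\Big\|\frac{\hat\pi_t}{\mu_t}\Big\|_{q,t}\lesssim1,\qquad\Big\|\frac{\nabla\hat\pi_t}{\mu_t}\Big\|_{q,t}\lesssim\sqrt{d/t}.\tag{10}$$

The next lemma is the only step of Appendix B that uses the gradient structure of $v$. A direct estimate of its left side would give $u^{-3/2}$.

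**Lemma 11.** *Let $t\ge h$ and $0<u\le ct/D^2$. If $V$ is a vector field with $V,\nabla V=O_t(1)$, then*
$$\Big|\int\hat\pi_t\;v_1\cdot\nabla\mathcal L_0P^0_u(v_1\cdot V)\Big|\lesssim\frac D{u\sqrt t}.$$

**Proof.** Write $w=v_1$.

*Step 1: replace $P^0$ by $H$.* Say that an operator has size $A$ if it maps $O_t(1)$ to $O_t(A)$. For $s\le u$, Lemma 17(a,c,d) and (5) give the following sizes:

- $P^0_s$ and $H_s$ have size $1$, and their gradients have size $s^{-1/2}$;
- $\mathcal L_0P^0_s$ and $\Delta H_s$ have size $1/s$;
- multiplication by $v_0$ has size $D$.

Hence $P^0_s-H_s=\int_0^sH_{s-r}\,v_0\cdot\nabla P^0_r\,dr$ has size $D\sqrt s$, and its gradient has size $D$. For $s=u/2$, the difference $\nabla\mathcal L_0P^0_u-\nabla\Delta H_u$ equals
$$\nabla(P^0_s-H_s)\mathcal L_0P^0_s+\nabla H_s\,v_0\cdot\nabla P^0_s+\nabla H_{s/2}\,\Delta H_{s/2}(P^0_s-H_s).$$
It therefore has size $D/u$. By (10), we may replace $\mathcal L_0P^0_u$ by $\Delta H_u$.

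*Step 2: freeze $V$.* For a unit vector $e$ and a standard Gaussian vector $\xi$,
$$\partial_e\Delta H_uF(y)=(2u)^{-3/2}\,\mathbb E\big[F(y+\sqrt{2u}\,\xi)\,(\xi\cdot e)(|\xi|^2-d-2)\big].$$
The polynomial weight has $L^q$ norm at most $C\sqrt d$. Put $\bar V=H_uV$. The Gaussian $L^p$ Poincaré inequality [Pis86] gives
$$\|V(y+\sqrt{2u}\,\xi)-\bar V(y)\|_p\le C\sqrt u\,\big(H_u|\nabla V|^p(y)\big)^{1/p}.$$
Up to an error $\lesssim\sqrt d/u$, the integral is thus
$$\sum_{i,j}\int\Psi_j\,w_i\,\partial_i\Delta H_uw_j,\qquad\Psi=\hat\pi_t\bar V.$$
By (10) and the product rule, both $\nabla\Psi/\mu_t$ and $\operatorname{div}\Psi/\mu_t$ are $O_t(\sqrt{d/t})$.

*Step 3: exchange the indices.* Since $\nabla v$ is symmetric, $\nabla w-\nabla w^\top=\nabla v_0^\top-\nabla v_0$ has operator norm at most $4$. The kernel of $\Delta H_u$ has $L^1$ norm at most $C\sqrt d/u$. With another error $\lesssim\sqrt d/u$, the integral becomes $\Theta(0)$, where
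$$\Theta(r)=\sum_j\int(H_r\Psi_j)\;(H_rw)\cdot\partial_j\Delta H_{u-r}w,\qquad0\le r\le u/2.$$

*Step 4: symmetrize.* Integration by parts gives
$$\Theta'(r)=-2\sum_{j,k}\int(\partial_kH_r\Psi_j)\;(\partial_kH_rw)\cdot\partial_j\Delta H_{u-r}w.$$
Lemma 17(a) gives $|\nabla^kH_rw|\le Cr^{-k/2}$ for $k\le3$. By Lemma 17(c), $\|\nabla\Delta H_{u-r}w\|_{q,t}\le Cu^{-3/2}$ for each fixed $q$. Using Lemma 17(d) and Hölder's inequality,
$$|\Theta'(r)|\le Cr^{-1/2}\int|\nabla\Psi|\;H_r|\nabla\Delta H_{u-r}w|\lesssim r^{-1/2}u^{-3/2}\sqrt{d/t}.$$
Thus $|\Theta(0)-\Theta(u/2)|\lesssim\sqrt{d/t}\,/u$.

Finally, put $\bar w=H_{u/2}w$. Since $\sum_k\partial_k\bar w\cdot\partial_j\partial_k\bar w=\frac12\partial_j|\nabla\bar w|^2$, two integrations by parts give
$$\Theta(u/2)=-\sum_{j,k}\int(H_{u/2}\partial_k\Psi_j)\,\bar w\cdot\partial_j\partial_k\bar w+\frac12\int(H_{u/2}\operatorname{div}\Psi)\,|\nabla\bar w|^2.$$
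Its absolute value is at most $Cu^{-1}\int(|\nabla\Psi|+|\operatorname{div}\Psi|)\lesssim\sqrt{d/t}\,/u$. ∎

**Lemma 12.** *Let $h=1/(2n)$, $\varphi\in C_c^\infty$ and $\varphi_t=P_{1-t}\varphi$. Then*
$$|\mathbb E\varphi_{1/2}(X_{1/2})-\varphi_0(x)|\lesssim hD\,\|\varphi\|_{8/7,1}.$$

**Proof.** Normalize $\|\varphi\|_{8/7,1}=1$. If $hD^2\ge c$, then $a\le ChD$, and Lemmas 10 and 17(a) prove the claim. Assume from now on that $hD^2\le c$, so that $a\le C\sqrt h$.

Put $\Phi_t=(P^0_{1-t}|\varphi|^{9/8})^{8/9}$. By Lemma 17(d),
$$\|\Phi_r\|_{9/8,t}=\|\varphi\|_{9/8,\,1-r+t}\le C\qquad\text{whenever }|r-t|\le c/D^2.\tag{11}$$

*Step 1: regularity of $\varphi_t$.* Let $V_t=\nabla\varphi_t$, so that
$$\varphi_t=P^0_{1-t}\varphi+\int_t^1P^0_{r-t}(v_1\cdot V_r)\,dr.$$
Define $\hat\varphi_t$ by starting the integral at $t+h^2$ instead, and put $\hat V_t=\nabla\hat\varphi_t$. For $t\le3/4$, Lemma 17(a) gives
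$$|\varphi_t-\hat\varphi_t|+|V_t-\hat V_t|\lesssim h\Phi_t,\qquad|\hat V_t|+|\nabla\hat V_t|\lesssim\Phi_t.\tag{12}$$

By (11), (12) and Lemma 17(c), $\mathcal L\hat\varphi_{3/4}=O_{3/4+s}(D)$ for $0\le s\le h$. Hence $(P_s-1)\varphi_{3/4}=O_{3/4}(hD)$. For $j<n$ and $r\in[t_j,t_{j+1}]$, we have
$$V_{t_j}-V_r=\nabla P_{3/4-r}(P_{r-t_j}-1)\varphi_{3/4}=O_r(hD).$$
So $g_j:=v_1\cdot\hat V_{t_j}$ satisfies $v_1\cdot V_r-g_j=O_r(hD)$. Duhamel's formula on $[t_k,1/2]$ now gives
$$\varphi_{t_k}=F_k+\chi_k+\mathrm{rem}_k,\qquad\mathrm{rem}_k,\ \nabla\mathrm{rem}_k=O_{t_k}(hD),\tag{13}$$
where
$$F_k=P^0_{1/2-t_k}\varphi_{1/2}+h\sum_{k<j<n}P^0_{t_j-t_k}g_j,$$
$$\chi_k=\int_0^hP^0_sg_k\,ds+\sum_{k<j<n}\int_0^h(h-s)\,\mathcal L_0P^0_{t_j-t_k+s}\,g_j\,ds.$$

*Step 2: a discrete Duhamel formula.* Let $j\ge1$, $g=O_{t_j}(1)$ and $U_t=\nabla P^0_{t_j-t}g$. We claim that
$$\Big|\mathbb Eg(X_{t_j})-P^0_{t_j}g(x)-h\sum_{k<j}\rho_{t_k}[v_1\cdot U_{t_k}]\Big|\lesssim\frac{hD}{\sqrt{t_j}}.\tag{14}$$
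By Itô's formula, the expression inside the absolute value is
$$\mathbb E\int_0^{t_j}\Big[\big(v_0(X_{\underline t})-v_0(X_t)\big)\cdot U_t(X_t)+v_1(X_{\underline t})\cdot\big(U_t(X_t)-U_{\underline t}(X_{\underline t})\big)\Big]dt.$$
The first part is bounded by (8). In the second, only the drift of $U_r(X_r)$ contributes to the expectation. That drift is $-\nabla v_0^\top U_r+\nabla U_r\,(v(X_{\underline r})-v_0(X_r))$. By (5), (7) and Lemma 17(a), its $L^1$ norm is $\lesssim1/(t_j-r)$. Since $\int_0^{t_j}\int_{\underline t}^t(t_j-r)^{-1}dr\,dt\le Ch\Lambda$, (14) follows.

Add (14) for $(g,j)=(\varphi_{1/2},n)$ and for $(hg_j,j)$ with $1\le j<n$. The gradient terms sum to $h\sum_{k<n}\rho_{t_k}[v_1\cdot\nabla F_k]$. The term $k=0$ is $\lesssim h$ by Lemma 17(a). For $k\ge1$, (12) and (13) give $v_1\cdot\nabla F_k-g_k=-v_1\cdot\nabla\chi_k+O_{t_k}(hD)$. Therefore
$$|\mathbb E\varphi_{1/2}(X_{1/2})-\varphi_0(x)|\lesssim hD+|\chi_0(x)|+h\sum_{1\le k<n}\big|\rho_{t_k}[v_1\cdot\nabla\chi_k]\big|.\tag{15}$$

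*Step 3: the quadrature errors $\chi_k$.* For $u\in[t_j,t_{j+1}]$, Lemma 17(c) and (11) give
$$|\mathcal L_0P^0_ug_j(x)|=|\mu_{u/2}[\mathcal L_0P^0_{u/2}g_j]|\lesssim D/u.$$
Thus $|\chi_0(x)|\lesssim hD$.

Let $t=t_k\ge h$. For the lags $u$ that occur in $\chi_k$,
$$\nabla\mathcal L_0P^0_ug_j=\nabla P^0_{u/2}\mathcal L_0P^0_{u/2}g_j=O_t\Big(u^{-3/2}+\frac D{u\sqrt t}\Big).\tag{16}$$
It follows that $\nabla\chi_k=O_t(\sqrt h+hD/\sqrt t)$. By Lemma 10 and (10), $\|(\rho_t-\hat\pi_t)/\mu_t\|_{q,t}\lesssim\sqrt{h/t}$. Replacing every $\rho_{t_k}$ by $\hat\pi_{t_k}$ in (15) therefore costs $\lesssim hD$ in total.

Put $\beta_j(u)=\hat\pi_t[v_1\cdot\nabla P^0_ug_j]$ and $u_0=ct/D^2$. For all lags that occur,
$$|\beta_j'(u)|\lesssim\frac D{u\sqrt t}.$$
This follows from (16) when $u\ge u_0$, and from Lemma 11 with (11) and (12) when $u\le u_0$.

The first integral in $\chi_k$ involves $\beta_k(s)$ for $s\le h$. Lemma 17(a) and (11) give $|\beta_k(s)|\lesssim s^{-1/2}$ for $s\le c/D^2$. If $s<u_0$, use this bound at $u_0$ and integrate Lemma 11 from $s$ to $u_0$. In either case, $|\beta_k(s)|\lesssim Dt^{-1/2}\log(e/s)$.

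Altogether, $|\hat\pi_t[v_1\cdot\nabla\chi_k]|\lesssim hD/\sqrt t$. Summing in (15) finishes the proof. ∎

**Lemma 13.** *For the halving schedule, $\|(\rho_1-\pi_1)/\mu_1\|_{8,1}\lesssim hD$.*

**Proof.** Let $\varphi\in C_c^\infty$ with $\|\varphi\|_{8/7,1}=1$. Put $\varphi_t=P_{1-t}\varphi$, $\Phi_t=(P^0_{1-t}|\varphi|^{8/7})^{7/8}$ and $s_i=1-2^{-i}$. By (5) and (7),
$$\mathbb E[D(X_s)\Phi_t(X_t)]\le CD\qquad\text{for all }s,t\le1.\tag{17}$$

For $i<I$, rescale time by $2^i$ and space by $2^{i/2}$. The interval $[s_i,1]$ becomes a unit interval whose first half consists of $n$ steps of size $h$. The rescaled drift is a gradient and satisfies the same bounds on $v_0$, $v_1$ and $\omega$, and $D(\cdot)$ does not increase. On the event $\Lambda^2hD(X_{s_i})\le1$, Lemma 12 gives
$$\big|\mathbb E[\varphi_{s_{i+1}}(X_{s_{i+1}})|\mathcal F_{s_i}]-\varphi_{s_i}(X_{s_i})\big|\lesssim hD(X_{s_i})\,\Phi_{s_i}(X_{s_i}).$$
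The indicator of the complementary event is at most $\Lambda^2hD(X_{s_i})$, and $|\varphi_t|\le C\Phi_t$. By (17), each of these $I\le C\Lambda$ phases changes $\mathbb E\varphi_t(X_t)$ by $\lesssim hD$.

The last phase has duration at most $h^2$. By Itô's formula, Lemma 17(a), (5) and (7), it contributes at most
$$\int_{s_I}^1\mathbb E\big[|v(X_{\underline t})-v(X_t)|\,|\nabla\varphi_t(X_t)|\big]dt\le CD\int_{s_I}^1\frac{dt}{\sqrt{1-t}}\le ChD.$$
Sum over the phases and use duality. ∎

## C Useful Lemmas

**Lemma 14.** *Let $g:\mathbb R^d\to\mathbb R^d$ have a concave nondecreasing modulus $\omega$, and let $r>0$. Then $g=g_0+g_1$, where $g_0$ is $\omega(r)/r$-Lipschitz and smooth with bounded derivatives, and $|g_1|\le3\omega(r)$.*

**Proof.** On a maximal $r$-separated set, $g$ is $\omega(r)/r$-Lipschitz by concavity. Kirszbraun's theorem extends this restriction to $\mathbb R^d$ with the same constant. The extension is within $2\omega(r)$ of $g$. Mollify it at radius $r$. ∎

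**Lemma 15.** *Let $p\ge2$, and let $\zeta_1,\dots,\zeta_n$ be random vectors adapted to $(\mathcal G_k)$. If $\|\mathbb E[\zeta_k|\mathcal G_j]\|_p\le A(k-j+1)^{-1/2}$ for all $1\le j\le k$, then $\|\sum_k\zeta_k\|_p\le CA\sqrt{pn}\log(2n)$.*

**Proof.** Pad with zeros so that $n$ is a power of two. For a dyadic interval $J$ with first index $j$, put $S_J=\mathbb E[\sum_{k\in J}\zeta_k|\mathcal G_j]$. Then $\|S_J\|_p\le2A\sqrt{|J|}$.

The full sum equals $S_{[1,n]}+\sum_{|J|\ge2}(S_{J^-}+S_{J^+}-S_J)$, where $J^\pm$ are the halves of $J$. The terms of a given length are martingale differences. Apply $\|\sum d_i\|_p^2\le(p-1)\sum\|d_i\|_p^2$ at each of the $\log_2n$ lengths. ∎

**Lemma 16.** *Add an adapted drift $u_t$ to the equation of $X$, $X^0$, $Y$, $Y^0$ or $\sqrt2B$. Suppose that $\xi=(\int|u_t|^2dt)^{1/2}$ satisfies $\|\xi\|_p\le A+A'\sqrt p$ for all $p\ge2$. If $q\ge2$ and $qA'\le c$, then the divergence $R_q$ of the new path law from the old one is at most $Cq(A^2+A'^2)$.*

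**Proof.** Markov's inequality gives $\mathbb P(\xi>eA+eA'\sqrt p)\le e^{-p}$. Thus $\xi\le eA+A'\zeta$ for a variable $\zeta$ with $\mathbb Ee^{c\zeta^2}\le2$. By Jensen's inequality, $\log\mathbb Ee^{q^2\xi^2}\le Cq^2(A^2+A'^2)$. In particular, Novikov's condition holds.

Let $M=\int u\cdot dB/\sqrt2$. Girsanov's theorem and Cauchy–Schwarz give
$$e^{(q-1)R_q}\le\mathbb Ee^{(q-1)(M+\langle M\rangle/2)}\le\big(\mathbb Ee^{q^2\xi^2}\big)^{1/2}.\qquad∎$$

**Lemma 17.** *Fix $1<p<p'<\infty$, and let $0<s,t\le2$. For $F$ with values in a Euclidean space, put $M_tF=(P^0_t|F|^p)^{1/p}$. The following hold with constants depending only on the exponents.*

*(a) We have*
$$|P_tF|+\sqrt t\,|\nabla P_tF|+\sqrt t\,|\nabla P^0_tF|+t\,|\nabla^2P^0_tF|\le CM_tF.$$
*The case of zero drift gives the corresponding bounds for $H_t$.*

*(b) For vector fields, $|P^0_t\operatorname{div}F|\le C\sqrt{d/t}\,M_tF$. For matrix fields, $|\mathbb E\operatorname{div}F(X^0_t)|\le C\sqrt{d/t}\,\sup\|F\|_{\rm op}$.*

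*(c) We have $\|\operatorname{div}F\|_{p,t}\le C\|\nabla F\|_{p,t}+C\sqrt{d/t}\,\|F\|_{p',t}$. Consequently,*
$$\|\mathcal L_0P^0_sF\|_{p,t}\le C\Big(\frac1s+\frac D{\sqrt{st}}\Big)\|F\|_{p',t+s}.$$

*(d) For fixed $q$ and $s\le ct/D^2$, the divergence $R_q$ between any two of $\mu_t$, $\mu_tH_s$ and $\mu_{t+s}$, in either order, is at most $C$.*

**Proof.** (a) Bismut's formula is $\nabla P^0_tF=\mathbb E[F(Y^0_t)\otimes N]$, where $N=(\sqrt2t)^{-1}\int_0^tJ_r^\top dB_r$. Here $J_r$ is the Jacobian of the flow, and $\|J_r\|_{\rm op}\le C$. For every matrix $A$, the Burkholder–Davis–Gundy inequality gives $\|AN\|_q\le C|A|/\sqrt t$. Duality in the Hilbert–Schmidt norm yields the bound on $\nabla P^0_t$.

For the Hessian, apply this bound to each term of
$$\nabla P^0_tF=P^0_{t/2}\nabla P^0_{t/2}F+\int_{t/2}^tP^0_{t-r}(\nabla v_0^\top\nabla P^0_rF)\,dr.$$
For $P_t$, iterate $P_tF=P^0_tF+\int_0^tP^0_{t-r}(v_1\cdot\nabla P_rF)\,dr$ and use $M_{t-r}M_r=M_t$. The iterated convolutions of $Cr^{-1/2}$ are summable.

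(b) We follow [Wan14]. An infinitesimal displacement of the path $X^0_r$ by $re/t$ corresponds to adding $(e-\underline r\,\nabla v_0(X^0_{\underline r})e)/t$ to its drift. Differentiating Girsanov's formula gives $\mathbb E\nabla\varphi(X^0_t)=\mathbb E[\varphi(X^0_t)S]$, where
$$S=\frac1{\sqrt2\,t}\int_0^t\big(\mathrm I-\underline r\,\nabla v_0(X^0_{\underline r})\big)^\top dB_r,\qquad\|S\|_q\le C\sqrt{d/t}.$$
The same formula holds for $Y^0$, with $r$ in place of $\underline r$. This proves (b), and also $\|\nabla\log\mu_t\|_{q,t}\le C\sqrt{d/t}$.

(c) The vector $(\mathcal R_i)_i$ of Riesz transforms is bounded from $L^p(dx)$ to $L^p(dx;\ell^2)$, with a constant independent of $d$ [Ste83]. Gaussian averaging extends this to Hilbert-valued functions. Since $\operatorname{div}F=-\sum_{i,j}\mathcal R_i\mathcal R_j\partial_iF_j$, two applications of the adjoint give $\|\operatorname{div}F\|_{L^p(dx)}\le C\|\nabla F\|_{L^p(dx)}$.

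Apply this to $\mu_t^{1/p}F$, and use Hölder's inequality with the bound on $\nabla\log\mu_t$. The second claim follows from $\mathcal L_0=\operatorname{div}\nabla+v_0\cdot\nabla$, part (a) and (5).

(d) The process $Y^0_r+rz/t$ solves the equation of $Y^0$ with an extra drift of norm at most $C|z|/t$. By Lemma 16, the divergences between $\mu_t$ and its translate by $z$ are at most $Cq|z|^2/t$. Average over $z\sim\mathcal N(0,2s\mathrm I)$, using joint convexity of $\int\rho^q\nu^{1-q}$ and $sd/t\le c$. This compares $\mu_t$ with $\mu_tH_s$.

To compare $\mu_tH_s$ with $\mu_tP^0_s$, use Lemma 16 with the extra drift $\pm v_0$ over a time $s$. Here $\|\xi\|_r\le CD\sqrt{sr}$ for all $r\ge2$, by (5). Inequality (2) handles the remaining pair. ∎
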